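\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newtheorem{Assumption}{Assumption}
\newtheorem{Theorem}{Theorem}
\newtheorem{Remark}{Remark}
\newtheorem{Proposition}{Proposition}
\newtheorem{Definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}

\title{Waiting Sequential Action Control for Almost Semiglobal Stabilization of Conservative Systems with Controllable Linearizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper introduces waiting iterative Sequential Action Control (wiSAC), a predictive controller that computes at most one closed-form action per sample and is idle whenever the state lies outside a shrinking ball. We consider smooth control-affine systems whose drift preserves a volume, whose free trajectories from a prescribed bounded region are bounded, and whose linearizations along those trajectories are controllable. For sufficiently fast sampling and small contraction steps, wiSAC makes a target equilibrium, stable or not, locally exponentially stable and attractive from almost every state of the region. The horizon and the input bound $\bar u$ are arbitrary. The sampling time does not depend on $\bar u$, and no energy function, ergodicity or global optimization is needed. Averaged over initial states, the time to enter a fixed neighborhood of the target is $O(1/\bar u)$, the best order that any controller can attain on a frictionless mechanism. The full settling time is bounded in terms of the mean return times of the drift. The assumptions hold for frictionless linkages with any number of revolute joints and one motor, for almost every perturbation of the potential. Model errors and weak friction are also treated.
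\end{abstract}

\section{Introduction}
Model-predictive control (MPC) promises a single design that works across nonlinear plants: the user supplies a model and a tracking error, and an optimizer does the rest. Sequential Action Control (SAC) \cite{sac} and its iterative version iSAC \cite{isac} take this promise furthest. They replace the optimizer by one closed-form action per sample, and in simulation they invert pendula from rest using a state-tracking cost and a short horizon. Tzorakoleftherakis and Murphey \cite{isac} stress that this happens without an energy objective, without a terminal region, and in spite of local minima.

Existing theory does not account for such behavior. Stability proofs for MPC require a plan that reaches a terminal set \cite{mayne,scokaert}, or globally optimal plans on a long horizon \cite{grimm}, or a contraction that is feasible in every period \cite{kothare}. Stationary plans are known to suffice under convexity and a matching condition, and can otherwise fail at every horizon \cite{westenbroek}. The argument in \cite{isac} assumes that the cost can be contracted at every sample. We show below that this is impossible for a pendulum with a weak motor, whatever the sampling time and the solver. The question is therefore whether a short-sighted, solver-free controller can provably perform swing-up on any broad class of plants.

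This paper shows that it can, if it is allowed to wait. The proposed method, wiSAC, remembers one radius $r$. When the measured state is within $r$ of the target, iSAC actions steer it onto a free trajectory that starts slightly closer, and $r$ is reduced by a fixed step. Otherwise no input is applied. Our main results concern smooth plants with a volume-preserving drift whose free trajectories from a prescribed bounded region are bounded and have controllable linearizations. For these plants, with fast enough sampling and a small enough step, we prove the following.
\begin{itemize}
\item The target equilibrium is locally exponentially stable and attracts almost every state of the region, for every horizon and every input bound $\bar u$ (Theorem~\ref{main}).
\item The mean time to reach a fixed neighborhood is $O(1/\bar u)$, although the controller looks only a fixed time ahead. This order is optimal for frictionless mechanisms (Theorem~\ref{mech}).
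\item The tolerated model error does not shrink with $\bar u$. Under friction of size $\beta$, the fraction of states that never reach a fixed neighborhood is $O(\beta/\bar u)$ (Theorem~\ref{robust}).
\end{itemize}
No cost decreases from sample to sample in these results. Instead, the closed loop is built so that its past can be reconstructed from the present state and radius. It must therefore keep occupying new phase volume, of which there is a finite supply. Counting this volume gives both convergence and its rate.

Several older ideas enter the construction. Recurrence of the drift has long been used to prove controllability \cite{lobry,hairer}. Travel-time bounds for fully actuated incompressible flows were obtained, nonconstructively, in \cite{burago}. Damping and energy methods \cite{jq,astrom} do give feedback laws, but need a known first integral adapted to the target. Waiting for a visit to one fixed capture zone is the method of Ott, Grebogi and Yorke \cite{ogy}, which relies on the free motion to get there. Recurrence is used to plan transfers offline in \cite{bollt}. The closest work we know is that of Ouyang, Liu and Mallada \cite{ouyang}, who reuse local controls at recurrence times to reduce an energy-based distance, and then invoke the ergodic structure of the energy layers. Our controller uses no first integral, and the phase space may be any mixture of regular and chaotic motion. The counting argument extends Kac's lemma \cite{kac} to a closed loop. Its weights act as a density certificate in the sense of Rantzer \cite{rantzer}, and keeping a distribution nearly uniform on shrinking sets recalls nested sampling \cite{skilling}.

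Section~\ref{prelim} reviews iSAC and states the assumptions. Section~\ref{method} defines wiSAC, and Section~\ref{stability} gives the stability results. Section~\ref{examples} applies them to mechanical systems and discusses their limits. Section~\ref{conclusion} concludes, and the Appendix contains the proofs.

\section{Preliminaries - Iterative Sequential Action Control}
\label{prelim}
We study systems
\begin{equation}
\label{f}
\dot x=f(x,u)=g(x)+h(x)u,\qquad u\in[-\bar u,\bar u]^p,
\end{equation}
with $0<\bar u\le1$ and smooth $g,h$, on an $n$-dimensional Riemannian manifold $\mathcal X$. Trajectories with $u\equiv0$ are called \emph{free}.

At the sampling time $t_i=it_s$, iSAC holds a plan on $[t_i,t_i+T]$ with cost $J_i=\int l(x)\,dt+m(x(t_i+T))$. It simulates the state and the adjoint $\rho$ under this plan. It then inserts one \emph{action}, a constant input applied on a short interval, whose value is obtained from the current one by
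\begin{equation}
\label{sacformula}
u\leftarrow u+\alpha_d\,(\Gamma\Gamma^T+R)^{-1}\Gamma,\qquad \Gamma=h^T\rho .
\end{equation}
Here $\alpha_d<0$ and $R\succ0$ are design parameters, and $\Gamma$ determines the mode insertion gradient \cite{egerstedt}. Actions are stored from one sample to the next. Stability is sought through the contractive constraint
\begin{equation}
\label{contractive}
J_i-J_{i-1}\le-\int_{t_{i-1}}^{t_i}l\big(x(t)\big)\,dt\qquad\text{for all } i\ge1.
\end{equation}
Controllability and fast sampling do not make \eqref{contractive} feasible.

\begin{Proposition}
\label{impossible}
Let the pendulum $\ddot\theta=\sin\theta+u$ start at rest at $\theta=\pi$. Fix $T$ and continuous $l,m\ge0$, with $l>0$ away from the upright equilibrium. There is $\bar u_0>0$ such that, for $\bar u<\bar u_0$ and any $t_s\le T$, no sequence of plans satisfies \eqref{contractive}.
\end{Proposition}
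\begin{IEEEproof}
See Appendix.
\end{IEEEproof}

\subsection*{Standing assumptions}
Fix a horizon $T>0$ and a norm $\|\cdot\|$ on $\R^n$. The region of interest is described by a local diffeomorphism from a neighborhood of the closed unit ball into $\mathcal X$ that is injective on the open ball. The target is the image of $0$. For $r\le1$ we identify the open ball $B_r$ of radius $r$ with its image, and we compute $\|x\|$ and $x+w$ in these coordinates.

On $\R^n$, the set $B_1$ can be any ball about the target. For a linkage we use angles wrapped to $(-\pi,\pi)$ and a weighted maximum norm. Then $B_1$ contains almost every state whose joint speeds are below a prescribed, arbitrarily large bound.

\begin{Assumption}
\label{bounded}
We have $g(0)=0$, and there is a compact set that contains all free trajectories from $\overline B_1$ for $t\ge0$.
\end{Assumption}

We fix a compact neighborhood $\cK$ of that set.

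\begin{Assumption}
\label{actionable}
Along each free trajectory from $\overline B_1$, no nonzero solution of $\dot\rho=-Dg^T\rho$ has $h^T\rho\equiv0$ on $[T/2,T]$. Equivalently, the linearization is controllable on that interval.
\end{Assumption}

This is a checkable counterpart of the condition $h^T\rho\ne0$ in \cite[Assumption~5]{isac}. Let $\mu$ be a measure on $\mathcal X$ with a smooth positive density.

\begin{Assumption}
\label{conservative}
The drift is conservative: $\operatorname{div}_\mu g=0$.
\end{Assumption}

The controller always computes with the model \eqref{f}. The plant may differ from it.

\begin{Definition}
A smooth plant $\dot x=\tilde g(x)+\tilde h(x)u$ is \emph{$\sigma$-close} if $(\tilde g,\tilde h)$ is within $\sigma$ of $(g,h)$ in $C^2(\cK)$, $\tilde g(0)=0$, and its free trajectories from $B_1$ remain in $\cK$.
\end{Definition}

The model itself is $\sigma$-close for every $\sigma$. We write $F$ and $\tilde F$ for the time-$T$ maps of $g$ and $\tilde g$.

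\section{From {i}SAC to {wi}SAC}
\label{method}
Time is divided into cycles of length $T$, and the state is measured once at the start of each. Actions are computed and stored during the first half of a cycle, while the plant drifts, and are executed during the second half. There are two changes of substance from iSAC. The actions track a nearby free trajectory, and contraction is demanded only in selected cycles.

\subsection{Open-loop problem}
Divide $[T/2,T]$ into intervals $I_1,\dots,I_K$ of length $\lambda=T/(2K)$. A plan $v=(v_1,\dots,v_K)\in\R^{Kp}$ applies $v_k$ on $I_k$ and zero on $[0,T/2)$. Let $E(x,v)$ and $\tilde E(x,v)$ be the states of the model and of the plant at time $T$.

Given the measured state $x$ and a small displacement $w$, the aim is to end the cycle as though the system had drifted from $x+w$. The objective is the tracking error
\begin{equation}
\label{J}
J(v)=\tfrac12\operatorname{dist}\big(E(x,v),F(x+w)\big)^2,
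\end{equation}
which is an ordinary quadratic terminal cost when the metric is flat. Starting from $v=0$, each sample performs three steps.
\begin{enumerate}
\item \emph{Predict.} Simulate \eqref{f} under $v$, and then $\dot\rho=-D_xf^T\rho$ backward from the gradient of the terminal cost.
\item \emph{Select the application interval.} Take the next $I_k$ in cyclic order.
\item \emph{Compute the action.} Update $v_k$ by \eqref{sacformula}, with $\Gamma=\lambda^{-1}\int_{I_k}h^T\rho\,dt$.
\end{enumerate}
After $N$ sweeps through the intervals the plan is executed. The sampling time is thus $t_s=T/(2KN)$. Denote the final plan by $v(x,w)$.

\begin{Proposition}
\label{planner}
Let Assumptions~\ref{bounded} and~\ref{actionable} hold, and fix $\alpha_d<0$ and $R\succ0$. For all sufficiently large $K$, every $\eta\in(0,1)$, and all sufficiently large $N$ (depending on $K$ and $\eta$), there are $\sigma,w_0,C_0>0$ with the following property. For every $\sigma$-close plant there is a $C^2$ map $H$, defined for $x\in B_1$ and $\|w\|\le w_0$, such that
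\begin{gather}
\tilde E\big(x,v(x,w)\big)=\tilde F\big(H(x,w)\big),\quad H(x,0)=x,\label{Hdef}\\
\|D_wH-I\|\le\eta,\qquad \|D_xH-I\|\le C_0\|w\|.\label{Hbounds}
\end{gather}
Moreover, every intermediate plan satisfies $|v|_\infty\le C_0\|w\|$.
\end{Proposition}
\begin{IEEEproof}
See Appendix.
\end{IEEEproof}

Thus one cycle of actions amounts to a jump from $x$ to approximately $x+w$, followed by free motion.

\subsection{Contraction with waiting}
Choose an overshoot factor $a\in(1,5/4]$ and a step $\delta$ with $1/\delta\ge5$ an integer. The numbers $4\delta,5\delta,\dots,1$ are called \emph{levels}.

\begin{Definition}[wiSAC]
\label{wisac}
The controller stores a level $s$, initially $s=1$. With $x$ the state at the start of a cycle, it uses the first of these rules that applies.
\begin{enumerate}
\item \emph{Hold.} If $x\in B_{4\delta}$, execute $v(x,-x)$.
\item \emph{Contract.} If $x\in B_s$, execute $v\big(x,-(a\delta/s)x\big)$ and replace $s$ by $s-\delta$.
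\item \emph{Wait.} Apply $u=0$ for the whole cycle.
\end{enumerate}
\end{Definition}

The first two rules use the same planner, so no local controller has to be designed separately.

\begin{Remark}
In rule~2 the level falls by exactly $\delta$, even when the state is deep inside $B_s$. It may seem better to reset the level to $\|x\|$. That would place the state at the edge of the ball, where returns can be rare. The fixed schedule prevents an initially uniform distribution of states from piling up there, and the time bound depends on this.
\end{Remark}

\section{Global Stability Analysis}
\label{stability}
Let $\tau_r$ be the first time $kT$, $k\ge0$, at which the closed-loop state lies in $B_r$, with $\tau_r=\infty$ if there is none. We call $\tau_{4\delta}$ the \emph{settling time}. The symbols $\E$ and $\mathbb P$ refer to an initial state drawn from $B_1$ according to the normalized measure $\mu$; the controller itself is deterministic. Define
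\begin{equation}
\label{kac}
\cO_r=\bigcup_{k\ge0}\tilde F^k(B_r),\qquad \kappa(r)=\frac{\mu(\cO_r)}{\mu(B_r)} .
\end{equation}
For a conservative plant, $\kappa(r)$ is the mean number of cycles that a free trajectory from $B_r$ needs to return to $B_r$ \cite{kac}. In all cases $\kappa(r)\le\mu(\cK)/\mu(B_r)$.

\subsection{Nominal case}
Here the plant coincides with the model.

\begin{Theorem}[Stabilization and mean time]
\label{main}
Let Assumptions~\ref{bounded}--\ref{conservative} hold. Fix $\alpha_d<0$, $R\succ0$, $\varepsilon\in(0,1)$, and $a\in(1,5/4]$ with $n(a^2-1)\le\varepsilon$. For all sufficiently large $K$, and then all sufficiently large $N$, there are $c,C>0$ such that the following hold for every $\bar u\in(0,1]$ and every step $\delta\le c\bar u$.
\begin{enumerate}
\item[(i)] From every initial state in $B_1$, wiSAC respects the input bound, and $\int_0^\infty|u|\,dt\le C$.
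\item[(ii)] If $x(kT)\in B_{4\delta}$, then for $t\ge kT$,
\[
\|x(t)\|\le C\,2^{-(t-kT)/T}\|x(kT)\|.
\]
\item[(iii)] For every level $r<1$,
\begin{equation}
\label{theta}
\E\,\tau_r\le\Theta(r):=\frac C\delta\int_r^1\kappa(s)\,s^{-\varepsilon}\,ds<\infty .
\end{equation}
\end{enumerate}
In particular, the origin is locally exponentially stable, and $x(t)\to0$ from almost every initial state in $B_1$.
\end{Theorem}
\begin{IEEEproof}
See Appendix.
\end{IEEEproof}

The parameters $T$, $K$, $N$ and $t_s$ are chosen before $\bar u$. Only the step depends on the input bound, and from now on we take $\delta\in[c\bar u/2,c\bar u]$. For a fixed radius $r$ and small $\bar u$, applying \eqref{theta} to the largest level not exceeding $r$ gives
\begin{equation}
\label{fixed}
\E\,\tau_r\le C_r/\bar u ,
\end{equation}
with $C_r$ independent of $\bar u$. This exponent depends neither on the dimension nor on how slowly the free motion mixes.

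\subsection{Model errors and friction}
The long waits are carried out by the plant and never have to be predicted. As a result, a model of fixed accuracy over one horizon is enough. Conservation of volume may also fail slightly.

\begin{Theorem}[Robustness]
\label{robust}
Let the model satisfy Assumptions~\ref{bounded} and~\ref{actionable}, and choose the parameters as in Theorem~\ref{main}. There are $\sigma,c,C>0$ such that, for every $\bar u\in(0,1]$, every step $\delta\le c\bar u$ and every $\sigma$-close plant, statements (i) and (ii) hold. If $\beta\ge0$ and $\operatorname{div}_\mu\tilde g\ge-\beta$ on $\cK$, then for every level $r<1$ and every $t>0$,
\begin{gather}
\E\int_0^{\tau_r}e^{-\beta t'}dt'\le\Theta(r),\label{discount}\\
\mathbb P(\tau_r>t)\le\Theta(r)\,\big(\beta+1/t\big).\label{tail}
\end{gather}
The constants $\sigma$ and $c$ do not depend on $\mu$.
\end{Theorem}
\begin{IEEEproof}
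See Appendix.
\end{IEEEproof}

If a $\sigma$-close plant preserves some smooth volume, we may take that volume for $\mu$ and set $\beta=0$. All conclusions of Theorem~\ref{main} then persist. This covers a frictionless mechanism with slightly wrong masses and the same equilibrium. If $\beta>0$, the fraction of states that never reach a fixed ball $B_r$ is at most $C_r\beta/\bar u$.

\begin{Remark}
The scale $\beta\sim\bar u$ cannot be improved. Near its hanging position a damped pendulum obeys $\ddot\phi=-\sin\phi-\beta\dot\phi+u$. For $\beta\le1/2$ and $|\phi|\le\pi/2$, the function $W=\dot\phi^2/2+1-\cos\phi+\beta\phi\dot\phi/2$ satisfies $\dot W\le-c_1\beta W+c_2\bar u\sqrt W$ with absolute constants $c_1,c_2>0$. Once $\beta/\bar u$ is large, no control can leave a fixed small sublevel set of $W$.
\end{Remark}

\section{Application to Mechanical Systems}
\label{examples}
\subsection{Linkages with one motor}
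Consider a frictionless mechanism with $d$ revolute joints, of which only the first is driven:
\begin{equation}
\label{linkage}
M(q)\ddot q+b(q,\dot q)+\nabla V(q)=e_1u,\qquad q\in\mathbb T^d .
\end{equation}
Here $M\succ0$ and $V$ are smooth, $b$ collects the Coriolis terms, and $n=2d$. Any equilibrium may serve as the target. The energy $\cE$ is proper and conserved, and so is the measure $\mu=\det M\,dq\,d\dot q$ preserved by the free motion. Hence Assumptions~\ref{bounded} and~\ref{conservative} hold. The remaining assumption is generic, by a jet-counting argument of the kind used in observability theory \cite{gauthier}.

\begin{Proposition}
\label{generic}
Fix $M$ and a smooth potential $V_0$. For Lebesgue almost every trigonometric polynomial $V_1$ of degree at most $4d+2$, the potential $V=V_0+V_1$ is a Morse function, and \eqref{linkage} satisfies Assumption~\ref{actionable} for every $T$ and every choice of $B_1$.
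\end{Proposition}
\begin{IEEEproof}
See Appendix.
\end{IEEEproof}

\begin{Theorem}[Swing-up time]
\label{mech}
Suppose that $V$ is Morse and that \eqref{linkage} satisfies Assumption~\ref{actionable}. Then wiSAC, tuned as in Theorem~\ref{main} with $\delta\in[c\bar u/2,c\bar u]$, stabilizes the target from almost every state of $B_1$, and the following hold as $\bar u\to0$.
\begin{enumerate}
\item[(i)] For each fixed, sufficiently small $r$, we have $\E\,\tau_r=O(1/\bar u)$. Every control strategy with $|u|\le\bar u$ needs a mean time of at least $c'/\bar u$ to enter $B_r$, for some $c'>0$.
\item[(ii)] The mean settling time is $O(1/\bar u)$ if $d=1$, and $O(\bar u^{\,2-2d-\varepsilon})$ if $d\ge2$.
\end{enumerate}
\end{Theorem}
\begin{IEEEproof}
See Appendix.
\end{IEEEproof}

\begin{Remark}
Random excitation is slower than (i). If independent zero-mean plans bounded by $\bar u$ are applied in successive cycles, the first-order term averages out. Any smooth compactly supported function of $\cE$ then changes in expectation by $O(\bar u^2)$ per cycle. Crossing a fixed energy band therefore takes a mean time of order at least $\bar u^{-2}$.
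\end{Remark}

\subsection{Several pendula with a common input}
By \eqref{theta}, the whole settling time is $O(1/\bar u)$ whenever $\kappa(s)s^{-\varepsilon}$ is integrable at $0$. This can happen with any number of degrees of freedom. Consider
\begin{equation}
\label{pendula}
\ddot\theta_j=\omega_j^2\sin\theta_j+u,\qquad j=1,\dots,d,
\end{equation}
with all pendula upright as the target.

\begin{Proposition}
\label{many}
Fix $T$ and a bound on the initial speeds. Let $\omega_1>0$, and let each $\omega_{j+1}$ be sufficiently large in terms of these data and $\omega_1,\dots,\omega_j$. Then Assumptions~\ref{bounded}--\ref{conservative} hold. With $\delta\in[c\bar u/2,c\bar u]$, wiSAC inverts all $d$ pendula from almost every state of $B_1$, with mean settling time $O(1/\bar u)$. No control strategy achieves a better order.
\end{Proposition}
\begin{IEEEproof}
See Appendix.
\end{IEEEproof}

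\subsection{Discussion and Limitations}
The results concern wiSAC and not the algorithm of \cite{isac}. We omit the running cost, move the horizon once per cycle, and sweep the application intervals in a fixed order. The last choice makes the plan depend smoothly on the state, which the volume estimate needs.

The guarantees are semiglobal, since $K$, $N$ and the constants depend on $B_1$. They allow an exceptional null set, and the time bounds are averages over initial states. The constants may grow rapidly with the dimension. For general linkages with $d\ge2$, we do not claim that the settling bound in Theorem~\ref{mech}(ii) is optimal. Similarly, friction of order $\bar u$ is tolerated for reaching a fixed neighborhood, while our bound on the fraction that fails to settle is the larger quantity $\beta\Theta(4\delta)$.

Proposition~\ref{generic} does not verify Assumption~\ref{actionable} for a particular linkage such as the acrobot. Plants with unbounded free motion are not covered. Neither are nonholonomic vehicles at rest, for which \cite{mamakoukas} turns to second-order actions. We report no simulations.

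\section{Conclusion}
\label{conclusion}
Contraction at every sample is too much to ask of a short-horizon controller with weak inputs, and it is also unnecessary. For conservative plants with bounded free motion and controllable linearizations, it suffices to contract whenever the drift brings the state back. One closed-form action per sample and one stored radius then stabilize an equilibrium from almost every state of a prescribed region. On frictionless mechanisms that meet these assumptions, a fixed neighborhood of the target is reached in a mean time of optimal order. Whether the controllability assumption can be weakened to a Lie rank condition, and whether the final approach can always be made in time $O(1/\bar u)$ with a fixed horizon, remain open.

\appendix
Throughout, $C$ denotes constants that are independent of $\bar u$, $\delta$, the level and the $\sigma$-close plant.

\subsection{Proof of Proposition~\ref{impossible}}
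Summing \eqref{contractive} and using $J_i\ge0$ gives $\int_0^\infty l\,dt\le J_0$. Since $T$ is fixed and $|u|\le1$, we have $J_0\le C$ for every initial plan. The energy $\cE=\dot\theta^2/2+\cos\theta$ starts at $-1$, and $|\dot\cE|=|\dot\theta u|\le2\bar u$ while $\cE\le0$. So the state stays in the compact set $\{\cE\le0\}$ until time $1/(2\bar u)$. On that set $l\ge l_0>0$. Hence $l_0/(2\bar u)\le C$, which is false for small $\bar u$.\hfill\IEEEQEDclosed

\subsection{Proof of Proposition~\ref{planner}}
The squared distance is smooth near the diagonal, so each update is a smooth function of $(x,w,v)$ for small $(w,v)$. When $w=0$, the plan $v=0$ has $\Gamma=0$ and is left unchanged. For fixed $K$ and $N$, all $KN$ iterates are therefore smooth in $(x,w)$ near the compact set $\overline B_1\times\{0\}$, and they vanish on it. This gives $|v|_\infty\le C_0\|w\|$.

Let $\Phi$ be the transition matrix along the free model trajectory from $x$, and let $*$ denote adjoints in the Riemannian metric. Put
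\begin{align*}
L_k&=D_{v_k}E(x,0)=\int_{I_k}\Phi(T,t)\,h\,dt,\\
A_k&=|\alpha_d|\,\lambda^{-1}L_kR^{-1}L_k^*\succeq0 .
\end{align*}
Since $L_k=O(\lambda)$, we have $A_k=O(\lambda)$. As $K\to\infty$, the sum $\sum_kA_k$ converges uniformly on $\overline B_1$ to
\[
|\alpha_d|\int_{T/2}^T\Phi(T,t)\,hR^{-1}h^*\,\Phi(T,t)^*\,dt ,
\]
which is positive definite by Assumption~\ref{actionable}. So for large $K$ we have $A_k\preceq I$ and $\sum_kA_k\succ0$ on $\overline B_1$.

Let $\Pi=(I-A_K)\cdots(I-A_1)$. Each factor is nonexpansive, and it preserves the length of a vector $e$ only if $A_ke=0$, in which case it fixes $e$. Thus $|\Pi e|=|e|$ forces $A_ke=0$ for all $k$, and so $e=0$. By compactness, $\Pi$ has norm at most some $\gamma<1$ on $\overline B_1$.

We now linearize the iteration in $w$ at $w=0$. The first-order terminal error is $e=\sum_kL_kv_k-DF(x)w$, and initially $e=-DF(x)w$. Since $\Gamma=\lambda^{-1}\nabla_{v_k}J$, to first order $\Gamma=\lambda^{-1}L_k^*e$. The update \eqref{sacformula} adds $\alpha_d\lambda^{-1}R^{-1}L_k^*e$ to $v_k$, and so replaces $e$ by $(I-A_k)e$. After $N$ sweeps, $e=-\Pi^NDF(x)w$.

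Define $H(x,w)=\tilde F^{-1}\big(\tilde E(x,v(x,w))\big)$, lifted to coordinates near $x$. For small $\sigma$ and $w$ this is well defined, and $H(x,0)=x$ for every plant. When the plant is the model, the preceding computation gives
\[
D_wH(x,0)=I-DF(x)^{-1}\,\Pi^N\,DF(x).
\]
This is within $\eta/3$ of $I$ for all large $N$. Fix such an $N$.

Flows over the time $T$ depend continuously in $C^2$ on the vector fields. So for small $\sigma$, the matrix $D_wH(x,0)$ is within $2\eta/3$ of $I$ for every $\sigma$-close plant, and the second derivatives of $H$ are uniformly bounded. Since $D_xH(x,0)=I$, both bounds in \eqref{Hbounds} follow for small $w_0$, after enlarging $C_0$.\hfill\IEEEQEDclosed

\subsection{Proof of Theorems~\ref{main} and~\ref{robust}}
Theorem~\ref{main} is the case $(\tilde g,\tilde h)=(g,h)$, $\beta=0$ of Theorem~\ref{robust}, so we prove the latter. Since $\tilde g(0)=0$, there is $L\ge1$ such that $\|\tilde F(y)\|\le L\|y\|$ on a fixed neighborhood of $0$, for all sufficiently close plants. Apply Proposition~\ref{planner} with
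\[
\eta=\min\{1-1/a,\ 1/(2L)\},
\]
so that $a(1-\eta)\ge1$ and $a(1+\eta)\le a^2$. By \eqref{Hdef} and \eqref{Hbounds},
\begin{equation}
\label{jump}
\|H(x,w)-x-w\|\le\eta\|w\|.
\end{equation}
Every displacement used by wiSAC has $\|w\|\le4\delta$. We take $c$ so small that $4c\le w_0$ and $4C_0c\le1$, and reduce it further below. The input bound is then respected.

\emph{1) Holding.} If $x\in B_{4\delta}$, then \eqref{jump} gives $\|H(x,-x)\|\le\eta\|x\|$. The next cycle therefore starts at a state of norm at most $L\eta\|x\|\le\|x\|/2$. During the cycle $|u|_\infty\le C_0\|x\|$, so Gronwall's inequality bounds the state by $C\|x\|$. This proves (ii). There are fewer than $1/\delta$ contracting cycles, each with input of size at most $C\delta$, and the holding inputs decay geometrically. This bounds $\int|u|\,dt$.

\emph{2) Contracting.} For a level $s\ge5\delta$, define $H_s(x)=H(x,-(a\delta/s)x)$ on $B_s$. By \eqref{jump},
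\[
\|H_s(x)\|\le\Big(1-\frac{a(1-\eta)\delta}{s}\Big)\|x\|\le\Big(1-\frac\delta s\Big)\|x\| ,
\]
and hence
\begin{equation}
\label{into}
H_s(B_s)\subset B_{s-\delta}.
\end{equation}
In particular, every cycle starts in $\cO_1\subset\cK$, so the closed loop is defined for all time. This completes (i). By \eqref{Hbounds},
\[
\|DH_s-I\|\le\zeta_s:=a^2\delta/s+aC_0\delta .
\]
Since $a^2\delta/s\le5/16$, we have $\zeta_s\le1/2$ for small $c$. The ball $B_s$ is convex, so $H_s$ is injective on it, and $|\det DH_s|\ge(1-\zeta_s)^n$. The map $H_s$ moves points by at most $C\delta$, and the density of $\mu$ has a Lipschitz logarithm on $\overline B_1$. For every Borel set $A\subset B_s$ we obtain
\begin{equation}
\label{jac}
\mu(H_sA)\ge j_s\,\mu(A),\qquad j_s=(1-\zeta_s)^ne^{-C\delta}.
\end{equation}

Define weights by $D_1=1$ and $D_{s-\delta}=D_s/j_s$. We have $-\log(1-\zeta)\le\zeta+\zeta^2$ on $[0,1/2]$. Summing over levels $s'>s$, we also have $\sum\delta/s'\le\log(1/s)$, $\sum\delta\le1$ and $\sum\zeta_{s'}^2\le C$. Therefore
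\begin{equation}
\label{weights}
1\le D_s\le Cs^{-na^2}\le Cs^{-n-\varepsilon}.
\end{equation}

\emph{3) The closed loop is injective.} Fix a level $r<1$. Let $Y_1=B_1$, and let $Y_s=\cO_s$ for the levels $r\le s<1$. Let $Y$ be the set of pairs $(x,s)$ with $x\in Y_s$. Give $Y$ the measure $\nu$ that equals $D_s\mu$ on level $s$.

On $Y'=\{(x,s)\in Y:x\notin B_r\}$ the holding rule does not apply, and one cycle of the closed loop is the map
\[
P(x,s)=\begin{cases}\big(\tilde F(x),\,s\big),&x\notin B_s,\\[2pt]
\big(\tilde F(H_s(x)),\,s-\delta\big),&x\in B_s.\end{cases}
\]
The second case can occur only for $s>r$. By \eqref{into}, $P$ maps $Y'$ into $Y$. Its image contains no point of level $1$, because every state of $Y_1$ lies in $B_1$.

Suppose that $P(x,s)=(z,s')$, and put $y=\tilde F^{-1}(z)$. If the cycle was a wait, then $y=x\notin B_{s'}$. If it was a contraction, then $y\in B_{s'}$ by \eqref{into}. So $(z,s')$ determines which rule was used. It then determines $(x,s)$, because $\tilde F$ and $H_{s'+\delta}$ are injective. Thus $P$ is injective.

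Free trajectories from $\cO_1$ remain in $\cK$, so Liouville's formula gives $\mu(\tilde FA)\ge e^{-\beta T}\mu(A)$ for Borel $A\subset\cO_1$. Combining this with \eqref{jac}, the definition of $D_s$ and the injectivity of $P$ yields
\begin{equation}
\label{expand}
\nu(PA)\ge e^{-\beta T}\nu(A)\quad\text{for all Borel }A\subset Y'.
\end{equation}

\emph{4) Counting volume.} Let $G_k=\{x\in B_1:\tau_r>kT\}$ and $Z_k=P^k(G_k\times\{1\})$. These iterates are defined, since the states concerned avoid $B_r$ up to time $kT$.

The sets $Z_k$ are pairwise disjoint. Indeed, suppose that $P^k(y)=P^i(y')$ with $i<k$ and with $y,y'$ of level $1$. Injectivity gives $P^{k-i}(y)=y'$, whereas the image of $P$ has no point of level $1$. By \eqref{expand}, $\nu(Z_k)\ge e^{-\beta kT}\mu(G_k)$. Hence
\begin{equation}
\label{count}
\sum_{k\ge0}e^{-\beta kT}\mu(G_k)\le\nu(Y)=\sum_{s\ge r}D_s\,\mu(Y_s).
\end{equation}

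The term with $s=1$ is at most a constant times the term with $s=1-\delta$. For $s<1$, use \eqref{weights}, the monotonicity of $\cO_s$ in $s$, and $s+\delta\le2s$ to get
\begin{align*}
D_s\,\mu(\cO_s)&\le\frac C\delta\int_s^{s+\delta}\varrho^{-n-\varepsilon}\mu(\cO_\varrho)\,d\varrho\\
&\le\frac C\delta\int_s^{s+\delta}\kappa(\varrho)\,\varrho^{-\varepsilon}\,d\varrho .
\end{align*}
The last step uses $\mu(B_\varrho)\le C\varrho^n$. Since $\tau_r$ is a multiple of $T$,
\[
\E\int_0^{\tau_r}e^{-\beta t'}dt'\le\frac{T}{\mu(B_1)}\sum_{k\ge0}e^{-\beta kT}\mu(G_k).
\]
Together with \eqref{count}, this proves \eqref{discount}. Inequality \eqref{tail} follows from Markov's inequality and $\int_0^te^{-\beta t'}dt'\ge(\beta+1/t)^{-1}$.

For $\beta=0$, \eqref{discount} is \eqref{theta}. In that case $\tau_{4\delta}$ is finite almost everywhere, and (ii) gives convergence. Finally, $\mu$ played no part in the choice of $\sigma$ and $c$.\hfill\IEEEQEDclosed

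\subsection{Proof of Proposition~\ref{generic}}
Use the canonical coordinates $(q,M\dot q)$. A pair $(\rho_1,\rho_2)$ solves the adjoint equation if and only if $(\rho_2,-\rho_1)$ solves the variational equation. Hence $h^T\rho=\xi_1$, where $\xi=\rho_2$ is the configuration part of a variation. We must exclude nonzero variations with $\xi_1\equiv0$ on an interval.

Let $\mathcal V$ be the space of trigonometric polynomials of degree at most $4d+2$. It realizes every jet of order $4d+2$ at every point $q^0$, as one sees from polynomials in the functions $\sin(q_i-q_i^0)$. We use the following fact three times. Suppose that a system of smooth equations in $(z,V_1)$ is a submersion in $V_1$ and has more equations than $\dim z$. Then its zero set is a manifold of dimension less than $\dim\mathcal V$, so for almost every $V_1$ there is no solution $z$.

\emph{1) Nonconstant trajectories.} Neither $\dot q$ nor $\xi$ can vanish on an interval. So any interval on which $\xi_1\equiv0$ contains a time with $\dot q\ne0$ and $\xi\ne0$. Repeated differentiation of the variational equation gives, for $j\ge2$,
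\[
\xi_1^{(j)}=-D^jV(q)\big[\underbrace{\dot q,\dots,\dot q}_{j-2},\,\xi,\,M^{-1}e_1\big]+\chi_j ,
\]
where $\chi_j$ is a smooth function of $z=(q,\dot q,\xi,\dot\xi)$ and of the derivatives of $V$ at $q$ of order less than $j$.

The first term is a nonzero linear function of $D^jV(q)$. To see this, evaluate it on the $j$th power of a linear form that vanishes on none of $\dot q$, $\xi$ and $M^{-1}e_1$. The equations $\xi_1^{(j)}=0$ for $2\le j\le4d+2$ are therefore triangular in the jet of $V$, and they form a submersion in $V_1$. There are $4d+1$ of them, and $\dim z=4d$.

\emph{2) Equilibria.} Here $\ddot\xi=-M^{-1}D^2V\xi$, and $M^{-1}D^2V$ is diagonalizable over $\R$. Modes belonging to distinct eigenvalues are linearly independent functions of time. So a nonzero solution with $\xi_1\equiv0$ yields a unit vector $y\perp e_1$ and a real $\gamma$ with
\[
\nabla V(q)=0,\qquad\big(D^2V(q)-\gamma M(q)\big)y=0 .
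\]
This is impossible for $d=1$. For $d\ge2$, these $2d$ equations form a submersion in $V_1$, and $z=(q,\gamma,y)$ has dimension $2d-1$.

\emph{3) The Morse property.} The $2d$ equations $\nabla V(q)=0$ and $D^2V(q)y=0$, with $|y|=1$, form a submersion in $V_1$. Again $z=(q,y)$ has dimension $2d-1$.\hfill\IEEEQEDclosed

\subsection{Proof of Theorem~\ref{mech}}
Stabilization and the upper bound in (i) follow from Theorem~\ref{main} and \eqref{fixed}. For the lower bound, choose $\gamma>0$ such that $|\cE-\cE(0)|>2\gamma$ on a subset of $B_1$ of positive measure. Choose $r$ so small that $|\cE-\cE(0)|<\gamma$ on $B_r$. On the compact set $\{|\cE-\cE(0)|\le2\gamma\}$ we have $|\dot\cE|=|\dot q_1u|\le C\bar u$. Every state of the subset therefore needs time at least $\gamma/(C\bar u)$ to enter $B_r$.

For (ii), the target is a critical point of $\cE$, so
\[
\cO_r\subset\{|\cE-\cE(0)|\le Cr^2\}.
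\]
The energy is a proper Morse function. Away from its critical points, a band $\{|\cE-\cE(0)|\le\gamma\}$ has volume $O(\gamma)$. Near a critical point, the Morse lemma writes $\cE$ as a constant plus $|y|^2-|z|^2$.

If $n\ge4$, one of the blocks $y,z$ has dimension at least two. Integrating over that block first gives volume $O(\gamma)$. If $n=2$, direct integration gives $O(\gamma\log(1/\gamma))$ as $\gamma\to0$. Thus $\kappa(r)\le Cr^{2-2d}$ for $d\ge2$, and $\kappa(r)\le C\log(e/r)$ for $d=1$. Substituting into \eqref{theta} with $r=4\delta$ proves (ii).\hfill\IEEEQEDclosed

\subsection{Proof of Proposition~\ref{many}}
Assumptions~\ref{bounded} and~\ref{conservative} are immediate. As in the proof of Proposition~\ref{generic}, Assumption~\ref{actionable} asks that solutions of $\ddot\xi_j=\omega_j^2\cos\theta_j\,\xi_j$ with $\sum_j\xi_j\equiv0$ on $I=[T/2,T]$ all vanish. This is clear for $d=1$.

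Suppose that it holds for the first $d-1$ pendula, and put $y=\sum_{j<d}\xi_j$. By linearity and compactness of the initial data, there is $C_1$ with
\[
\max_I|\ddot y|\le C_1\max_I|y| .
\]

Let $\omega_d\ge\max\{1,2/T\}$. Take a subinterval of $I$ of length $1/\omega_d$ that contains a maximum point of $|\xi_d|$ on $I$, and rescale it to unit length. There $\theta''=\sin\theta$ and $\xi''=\cos\theta\,\xi$, and $|\theta'|$ has a bound independent of $\omega_d$. For $\xi\not\equiv0$ we have $\xi''\not\equiv0$, because no solution has $\cos\theta=0$ on an interval. Compactness gives $c_0>0$, independent of $\omega_d$, such that
\[
\max_I|\ddot\xi_d|\ge c_0\,\omega_d^2\max_I|\xi_d| .
\]
If $c_0\omega_d^2>C_1$, then $\xi_d=-y$ on $I$ forces both to vanish. The induction hypothesis then gives $\xi_j\equiv0$ for all $j$.

Each energy $\cE_j=\dot\theta_j^2/2+\omega_j^2\cos\theta_j$ is conserved by the free motion and is critical at the target. Hence $\cO_r$ lies in the product of the $d$ planar bands $\{|\cE_j-\omega_j^2|\le Cr^2\}$. Each band has area at most $Cr^2\log(e/r)$, so $\kappa(r)\le C\log^d(e/r)$. Since $\varepsilon<1$, the integral in \eqref{theta} is bounded independently of $r$, and $\E\,\tau_{4\delta}=O(1/\bar u)$. The lower bound follows as in Theorem~\ref{mech}(i), with $\cE=\sum_j\cE_j$.\hfill\IEEEQEDclosed

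\end{document}
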